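# Exact Training of Support Vector Machines in a Number of Iterations Independent of the Soft Margin Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcázar, Dai, Tanaka and Watanabe train a Support Vector Machine with $m$ examples, $n$ attributes and soft margin parameter $1/k$ in $O(kn\log m)$ iterations, each solving a subproblem on $O(k^2n^2)$ examples. We remove $k$ from both bounds. If the attributes are integers of absolute value at most $U$, our randomized algorithm finds the exact solution in $O(n\log(mU)\log^2 m)$ iterations. Its subproblems and its memory have size polynomial in $n$ and $\log(mU)$. The number of scans of the data is optimal up to logarithmic factors. It is smaller by a factor of about $\sqrt n$ than the known bound for interior point methods run to the precision needed for an exact solution.

**Keywords** Support Vector Machine · Soft margin · Random sampling · Multi-pass algorithms · Zonotopes

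## 1 Introduction

A *Support Vector Machine* (SVM) separates two classes of examples by a hyperplane of maximum margin. In its soft margin form, examples may fall on the wrong side of the margin at a price $D=1/k$, and up to $k$ examples of each class become outliers. We consider data sets with $n$ attributes and $m$ examples, where $m$ is so large that the data can be scanned but only a small part can be given to a quadratic programming (QP) solver. We ask how many scans are needed to find the optimal hyperplane exactly.

Algorithms that alternate between scanning the data and solving a small subproblem are known as subset selection methods. For general decomposition methods, the known iteration bounds are polynomial in $m$ and in the inverse accuracy [15]. Balcázar, Dai, Tanaka and Watanabe [3] obtained an exact algorithm from the sampling technique of Clarkson [7, 8]. Their main result (Theorem 4.3 of [3]) is that $6\delta\ln m$ expected iterations on $6\delta^2$ examples suffice, where the combinatorial dimension $\delta$ is at most $k(n+1)$. They asked for a better estimate of $\delta$.

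A standard vertex argument gives $\delta\le 2k+n+2$ (see Lemma 2.1). However, the solution has at least $2k$ support vectors. Bounds based on the combinatorial dimension, including the later ones of Assadi, Karpov and Zhang [1], therefore grow at least linearly in $k$. They say nothing when a constant fraction of the examples are outliers.

Continuous methods are insensitive to the number of outliers. To reach accuracy $\varepsilon$, cutting plane methods [19] use $\tilde O(n\log(1/\varepsilon))$ scans. For linear programs, the interior point method of Lee and Sidford [13] uses $\tilde O(\sqrt n\log(1/\varepsilon))$ iterations, and it can be run in small memory [16]. For linear SVMs, Gu, Song and Zhang [10] obtain time $\tilde O(mn^{(\omega+1)/2}\log(1/\varepsilon))$ with all data in memory, where $\omega$ is the matrix multiplication exponent. Rounding to an exact solution, however, calls for $\log(1/\varepsilon)$ of order $n\log U$. Even granting that the bounds for linear programs carry over to SVMs, one gets $\tilde O(n^{3/2}\log U)$ scans. We know of no better bound for unrestricted $k$.

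We give two algorithms. The first is close to that of [3] and is always correct. With a new analysis, it needs only $O(n\log(kU))$ iterations, but its subproblems still grow with $k$ (Theorem 2.4). The second is our main result (Theorem 4.4). For every $k$ and every integer $1\le H\le\lceil\log_2m\rceil$, it finds the exact solution with high probability in

$$O(H^2\,n\log(mU))\ \text{ iterations, on subproblems of size }\ m^{1/H}(n\log(mU))^{O(1)} .$$

Neither algorithm needs the separability or nondegeneracy assumptions of [3]. We also extend the result to regression, and we check that $\Omega(n/\log m)$ scans are necessary.

Several ingredients are borrowed.

- Multiplicative reweighting is due to Clarkson [7]. The factor $m^{1/H}$ and the recomputation of weights during a scan appear in [1].
- Replacing examples by a linear term after guessing their side of the hyperplane is the preprocessing idea of Portnoy and Koenker [18].
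- Minimizing a growing family of lower bounds, and using its level sets, comes from bundle methods [11, 14].
- Our test points are the barycentric spanners of Awerbuch and Kleinberg [2].
- Our Volume Lemma is a form of the known bounds on sums of online sensitivities [6, 20, 21].

What is new is the use of that lemma on the examples that an algorithm has yet to correct, and a sampling scheme that keeps this argument valid when the outliers are too many to store.

Our main bound contains $\log U$, which the bound of [3] does not. For arbitrary real data we prove only $O(k+n)$ iterations. Also, the second algorithm may fail with small probability, and its subproblem size is a polynomial of high degree. We make no claim about its practical speed.

## 2 Soft Margins, Duality, and Volumes

We are given examples $x_1,\dots,x_m\in\mathbb Z^n$ with labels $y_i\in\{1,-1\}$, and a positive integer $k$ not exceeding the size of either class. As in [3], we use the formulation of Bennett and Bredensteiner [4].

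**Soft Margin (P)**

$$\begin{array}{ll}\text{min.}&\frac12\|w\|^2-(\theta_+-\theta_-)+\frac1k\sum_i\xi_i\\[2pt] \text{s.t.}& w\cdot x_i\ge\theta_+-\xi_i\ \text{ if }y_i=1,\qquad w\cdot x_i\le\theta_-+\xi_i\ \text{ if }y_i=-1,\qquad \xi_i\ge0.\end{array}$$

Put $d=n+2$ and $u=(w,\theta_+,\theta_-)$. Let $a_i=(-x_i,1,0)$ for positive examples and $a_i=(x_i,0,-1)$ for negative ones. After eliminating the $\xi_i$ and multiplying by $k$, the problem is to minimize

$$F(u)=g(u)+\sum_i(a_i\cdot u)_+,\qquad g(u)=k\left(\tfrac12\|w\|^2-\theta_++\theta_-\right),$$

where $(t)_+=\max(t,0)$.

For fixed $w$, an optimal $\theta_+$ is the $k$th smallest value of $w\cdot x_i$ among the positive examples. Likewise, an optimal $\theta_-$ is the $k$th largest among the negative ones. With these thresholds the minimizer $u^*=(w^*,\theta_+^*,\theta_-^*)$ is unique, by strong convexity in $w$. We call it the *solution* and write $F^*=F(u^*)$.

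*Remarks on Notation* We assume $\|x_i\|_\infty\le U$ for an integer $U\ge2$, and $n\le m$. We identify examples with their indices. If $R$ contains at least $k$ examples of each class, $F_R$ denotes the objective with the sum restricted to $R$, and $z(R)$ its solution. For weights $\pi$ we write $\pi(V)=\sum_{i\in V}\pi_i$.

The next two facts are standard. They apply to $F_R$ as well.

**Lemma 2.1** *There are multipliers $s\in[0,1]^m$ with the following properties.*

(a) *$s_i=1$ if $a_i\cdot u^*>0$, and $s_i=0$ if $a_i\cdot u^*<0$.*

(b) *The $s_i$ sum to $k$ over each class, and at most $d$ of them are fractional. In particular, at most $2k+d$ are nonzero.*

(c) *For every $u$,*

$$g(u)+\sum_i s_i\,a_i\cdot u=F^*+\tfrac k2\|w-w^*\|^2. \tag{1}$$

*Proof* Since $0$ is a subgradient of $F$ at $u^*$, some $s\in[0,1]^m$ satisfies (a) and

$$\nabla g(u^*)+\sum_i s_ia_i=0. \tag{2}$$

Take a vertex of the polytope of such vectors. The $a_i$ with fractional $s_i$ are then linearly independent, and the last two coordinates of (2) give the class sums. The left side of (1) is a quadratic function with value $F^*$ and gradient $0$ at $u^*$, which proves (c). □

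We fix such an $s$ for the rest of the paper. The algorithms do not know it.

**Lemma 2.2** *The solution lies in the cube $\mathcal C=[-2nU^2,2nU^2]^d$, and the coordinates of $w^*$ have a common denominator at most $\Delta=(2dkU)^{2d}$. Hence $w^*$ can be recovered in polynomial time from any $w$ with $\|w-w^*\|<1/(2\Delta^2)$.*

*Proof* By (2), $kw^*=\sum_is_iy_ix_i$. Thus $\|w^*\|_\infty\le2U$ and $|\theta^*_\pm|\le2nU^2$.

Let $I$ be the set of fractional indices. Consider (2) together with the equations $a_i\cdot u^*=0$ for $i\in I$, as a linear system in the at most $2d$ unknowns $(u^*,s_I)$. It has integer data, and the entries of its matrix are bounded by $kU$.

Suppose $(u,s_I)$ and $(u',s'_I)$ both solve it. Subtracting the two copies of (2) and multiplying by $u-u'$ gives $k\|w-w'\|^2=0$. So $w^*$ is part of every basic solution, and Cramer's rule gives the bound. Continued fractions perform the rounding [9]. □

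### 2.1 Integer Vectors and the Volume Lemma

For a multiset $Q$ of vectors, let $\|z\|_Q=\sum_{b\in Q}|b\cdot z|$. The next lemma says that one cannot often delete a large share of this sum, even if the direction $z$ changes every time. Similar bounds are known for online $\ell_1$ sensitivities [6, 21], and for online leverage scores of integer matrices [20]. We give a direct proof of the form we need.

**Lemma 2.3** *Let $Q_1\supseteq Q_2\supseteq\cdots$ be multisets of vectors in $\mathbb Z^d$ with entries bounded by $U$, and let $|Q_1|\le q$, where $q\ge1$. For all vectors $z_1,z_2,\dots$, with the convention $0/0=0$,*

$$\sum_t\frac{\|z_t\|_{Q_t\setminus Q_{t+1}}}{\|z_t\|_{Q_t}}\le d\,(1+\ln(qU)).$$

*Proof* Let $\rho\le d$ be the rank of $Q_1$. Keep $\rho$ coordinates on which the projection of its span is injective, and express the linear forms $z_t$ in those coordinates. We may thus assume that $Q_1$ spans $\mathbb R^\rho$.

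List its elements as $b_1,b_2,\dots$ so that every $Q_t$ is an initial segment. Deleting the elements one at a time only decreases the denominators. It is therefore enough to bound $\sum_j\mu_j$, where

$$\mu_j=\sup_z\frac{|b_j\cdot z|}{\sum_{i\le j}|b_i\cdot z|}\le 1 .$$

Let $G$ be the set of the $\rho$ indices at which the rank of $b_1,\dots,b_j$ increases. These contribute at most $\rho$.

Put $S_j=\{1,\dots,j\}\cup G$, and let $Z_j$ be the sum of $|\det(b_I)|$ over all $\rho$-element subsets $I\subseteq S_j$. This is the volume of the zonotope generated by $S_j$. Integrality and Hadamard's inequality give

$$1\le Z_0\le Z_1\le\dots\le\binom q\rho(\sqrt\rho\,U)^\rho\le(qU)^\rho .$$

Fix $j\notin G$ and a vector $z$. We can change $z$ so that it vanishes on every $b_i$ with $i\in G$ and $i>j$, without changing its values on $b_1,\dots,b_j$. For each $\rho$-element set $I\subseteq S_{j-1}$, Cramer's rule gives

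$$|\det(b_I)|\,|b_j\cdot z|\le\sum_{i\in I}|\det(b_{I-i+j})|\,|b_i\cdot z| .$$

Summing over $I$, we obtain

$$Z_{j-1}|b_j\cdot z|\le(Z_j-Z_{j-1})\sum_{i<j}|b_i\cdot z|.$$

Hence $\mu_j\le1-Z_{j-1}/Z_j\le\ln(Z_j/Z_{j-1})$. These terms sum to at most $\rho\ln(qU)$. □

### 2.2 A Preliminary Algorithm

We first apply the lemma to the variant of the algorithm of [3] shown in Fig. 1. This shows the main idea in a simple setting. The integer $H\ge1$ is the number of times that the weight of one example can be raised.

> **procedure** SampleMargin
>
> 1. Let $B=\lceil(m/k)^{1/(H+1)}\rceil$. Set $p_i=1$ for $k$ examples of each class, and $p_i=B^{-H}$ for all others.
> 2. Form $R$ by including each $i$ independently with probability $p_i$. Compute $z=z(R)$.
> 3. Let $V=\{i:p_i<1,\ a_i\cdot z>0\}$. If $V\subseteq R$, return $z$.
> 4. *Raise* every $i\in V$, that is, multiply $p_i$ by $B$. Go to Step 2.

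**Fig. 1** The preliminary algorithm

**Theorem 2.4** *SampleMargin always returns a minimizer of $F$, after at most*

$$1+H\cdot\min\{\,2k+d,\ \ d\,(3+2\ln(2kHU))\,\}$$

*iterations. The first term of the minimum is valid for real data too. The expected size of the $t$th sample is $O(tB(k+n))$.*

*Proof* Always $F_R(z)\le F^*$. At termination $F(z)=F_R(z)$, so the output is optimal.

Consider an iteration that is not the last. Write $z=(w,\theta_+,\theta_-)$ and $I=\{i:s_i>0,\ p_i<1\}$. We claim that

$$\sum_{i\in I}s_i\,a_i\cdot z>0. \tag{3}$$

Every $i\notin I$ has $s_i=0$ or belongs to $R$. Subtracting $F_R(z)\le F^*$ from (1) therefore shows that the sum in (3) is at least $\frac k2\|w-w^*\|^2$.

It remains to treat the case $w=w^*$. Then $\theta_+\ge\theta_+^*$ and $\theta_-\le\theta_-^*$, so all terms of (3) are nonnegative. Some $i\notin R$ has $a_i\cdot z>0$; say it is a positive example.

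- If $\theta_+=\theta_+^*$, then $s_i=1$, and $i$ contributes a positive term.
- If $\theta_+>\theta_+^*$, every positive example $j$ with $s_j>0$ has $a_j\cdot z>0$. There are at least $k$ of them, and at most $k-1$ lie in $R$. One of them therefore contributes a positive term.

This proves (3). Each such iteration thus raises an example with $s_i>0$, which can happen at most $H(2k+d)$ times.

For the second bound, note that at most $Hd$ iterations raise an example with fractional $s_i$. In every other non-final iteration, (3) remains true when restricted to $I_1=\{i\in I:s_i=1\}$. The raised examples then carry more than half of $\sum_{i\in I_1}|a_i\cdot z|$.

Let $Q_t$ contain, for each $i$ with $s_i=1$, one copy of $a_i$ for each raise that $p_i$ still needs to reach $1$ at the start of iteration $t$. Then $|Q_1|\le2kH$, and each of these iterations deletes a share of at least $1/(2H)$. By Lemma 2.3 there are at most $2Hd(1+\ln(2kHU))$ of them.

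For the sample size we use the exchange argument of [8]. For $i$ with $p_i<1$, let $\mathcal E_i$ be the event $a_i\cdot z(R\setminus\{i\})>0$. It is independent of whether $i\in R$, so

$$p_i\Pr[i\notin R,\ \mathcal E_i]\le\Pr[i\in R,\ \mathcal E_i].$$

Suppose that $i\in R$ has multiplier zero for $F_R$. Deleting it preserves the optimality conditions. It also preserves the thresholds, because at least $k$ examples with positive multipliers remain in each class. So $\mathcal E_i$ fails.

It follows that $\mathrm E[p(V\setminus R)]\le2k+d$. Also $|V\cap R|\le2k$. The total weight starts at $O(kB)$ and grows by at most $B(4k+d)$ per iteration in expectation. □

Take $H=1$, and let $N$ be $m$ plus the number of nonzero attribute values. The $O(n\log(kU))$ scans cost $O(N)$ arithmetic operations each. The subproblems have expected total size $\sqrt{mk}\,(n\log(mU))^{O(1)}$. By Lemma 2.2 and the ellipsoid method [9], each can be solved exactly in time $|R|\,(n\log(mU))^{O(1)}$. Since $c\sqrt{mk}\le m+c^2k$, the expected number of operations is

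$$O(nN\log(kU))+k\,(n\log(mU))^{O(1)} .$$

The corresponding leading term in [3] is $O(knN\log m)$.

## 3 A Sampled Formulation

A subproblem of the form $F_R$ needs at least $2k$ examples. To go below that size, we replace most losses by linear functions and sample only the corrections.

### 3.1 Construction of the Lower Bounds

Let $\sigma\in\{0,1\}^m$, which we regard as a prediction of $s$. Put $b_i=a_i$ if $\sigma_i=0$, and $b_i=-a_i$ if $\sigma_i=1$. Then

$$F(u)=g(u)+\Big(\sum_i\sigma_ia_i\Big)\cdot u+\sum_i(b_i\cdot u)_+ .$$

One scan computes the linear term exactly.

An ordinary weighted sample of the last sum may overestimate it, which would be harmful if $\sigma$ is a poor prediction. We therefore combine several samples. Given probabilities $\pi_i\in(0,1]$, draw $r$ independent sets $R_1,\dots,R_r$. Each set includes every $i$ with $\pi_i<1$ independently with probability $\pi_i$. For a parameter $0<\eta\le1/4$, define

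$$h_l(u)=\sum_{i\in R_l}\frac{(b_i\cdot u)_+}{\pi_i},\qquad \psi(u)=\sum_{i:\pi_i=1}(b_i\cdot u)_++\frac1{1+\eta}\,\min_{u_1+\dots+u_r=u}\ \sum_{l=1}^rh_l(u_l),$$

and

$$\Phi(u)=g(u)+\Big(\sum_i\sigma_ia_i\Big)\cdot u+\psi(u). \tag{4}$$

The function $\psi$ is convex and is the value of a linear program. Minimizing $\Phi$, or a maximum of several such functions, is therefore a convex QP on the sampled examples.

### 3.2 Properties of the Lower Bounds

For a point $u$ and a number $\gamma>0$, define the set of *violators*

$$V=\{i:\pi_i<1,\ b_i\cdot u>\pi_i\gamma\}. \tag{5}$$

These are the examples whose corrections are too large for their sampling probabilities.

**Lemma 3.1** *With probability at least $1-2r(m+1)^{d+1}e^{-\eta r/2}$, the following holds for all $u$ and all $\gamma>0$:*

$$(1-2\eta)\Big[\sum_{i\notin V}(b_i\cdot u)_++\gamma\,\pi(V)\Big]-r^2\gamma\ \le\ \psi(u)\ \le\ \sum_i(b_i\cdot u)_+ .$$

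*Proof* Examples with $\pi_i=1$ enter $\psi$ exactly, so we may assume there are none.

(*Upper bound*) The function $h(u)=\sum_i(b_i\cdot u)_+$ is the support function of the zonotope $Z=\sum_i[0,b_i]$. Similarly, $h_l$ is the support function of $Z_l=\sum_{i\in R_l}[0,b_i/\pi_i]$. By linear programming duality, the minimum in the definition of $\psi$ is the support function of $\bigcap_lZ_l$. So it suffices to show that $\bigcap_lZ_l\subseteq(1+\eta)Z$.

Counting its facets and the equations of its span, $Z$ is defined by at most $2m^{d-1}+2d\le(m+1)^{d+1}$ inequalities $c\cdot x\le h(c)$. These do not depend on the samples. For each of them $\mathrm E[h_l(c)]=h(c)$. By Markov's inequality, the probability that $h_l(c)>(1+\eta)h(c)$ for every $l$ is at most $(1+\eta)^{-r}\le e^{-\eta r/2}$. If this happens for no $c$, the inclusion holds.

(*Lower bound*) The sets $S(u,\tau)=\{i:b_i\cdot u>\tau\pi_i\}$ are cut out by homogeneous halfspaces in $\mathbb R^{d+1}$. By Sauer's lemma there are at most $(m+1)^{d+1}$ of them. For one such set $S$, with $\mu=\pi(S)>0$, Chernoff's bound gives

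$$\Pr\big[\,|S\cap R_l|<(1-\eta)\mu-r\,\big]\le e^{-(\eta\mu+r)^2/(2\mu)}\le e^{-2\eta r}.$$

Suppose that none of these events occurs, for any $S$ and $l$. Then for all $u$ and $\gamma$,

$$h_l(u)\ge\int_0^\gamma|S(u,\tau)\cap R_l|\,d\tau\ge(1-\eta)\sum_i\min\{(b_i\cdot u)_+,\pi_i\gamma\}-r\gamma .$$

The sum on the right is subadditive in $u$, and it equals the bracket in the statement. Apply the inequality to each $u_l$, add over $l$, and use $(1-\eta)/(1+\eta)\ge1-2\eta$. □

To compare $\Phi$ with $F^*$, define

$$\epsilon_i=|\sigma_i-s_i|,\qquad e_i(u)=(a_i\cdot u)_+-s_i\,a_i\cdot u\ \ge0 .$$

Thus $\epsilon_i$ measures the error of the prediction, while $e_i(u)$ measures how far $u$ puts example $i$ on a side inconsistent with $s_i$. Since $(s_i-\sigma_i)a_i=\epsilon_ib_i$, for every $\sigma$ we have

$$e_i(u)=(b_i\cdot u)_+-\epsilon_i\,b_i\cdot u. \tag{6}$$

Finally, let $\Lambda(u)=\sum_{i\in V}\epsilon_i\,b_i\cdot u\ge0$. Only mispredicted violators contribute to $\Lambda$.

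**Lemma 3.2** *If the conclusion of Lemma 3.1 holds, then $\Phi\le F$, and for all $u$ and $\gamma>0$,*

$$\Phi(u)-F^*\ \ge\ \frac12\Big[\sum_{i\notin V}e_i(u)+\gamma\,\pi(V)\Big]-\Lambda(u)-2\eta\sum_i\epsilon_i|a_i\cdot u|-r^2\gamma .$$

*Proof* The first claim is the upper bound of Lemma 3.1. By (1),

$$\Phi(u)-F^*\ge\psi(u)-\sum_i\epsilon_i\,b_i\cdot u.$$

The lower bound of Lemma 3.1 and (6) show that the right side is at least

$$(1-2\eta)\Big[\sum_{i\notin V}e_i(u)+\gamma\,\pi(V)\Big]-2\eta\sum_{i\notin V}\epsilon_i\,b_i\cdot u-\Lambda(u)-r^2\gamma .$$

The bracket is nonnegative and $\eta\le1/4$, so the claim follows. □

## 4 The Main Algorithm

We begin with an outline. The algorithm minimizes the maximum of all lower bounds (4) constructed so far. Suppose it has a prediction that is good at some scale $\Gamma$. If $\Lambda$ is small, Lemma 3.2 shows that the minimum is close to $F^*$, and that nearly minimal points yield a prediction good at scale $\Gamma/2$. If $\Lambda$ is large, raising the violators makes progress in the sense of Lemma 2.3. The algorithm cannot tell these cases apart, so it keeps predictions for all scales. Poor ones do no harm, since their functions are still lower bounds.

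The difficulty is that every new prediction brings new mistakes. Applying Lemma 2.3 once per scale would give about $n^2$ iterations. We apply it only once, to the mistakes of the whole execution. For this to work, future mistakes must not dominate the sum at the present point. We ensure this by sampling an example more heavily whenever its prediction disagrees with an earlier point.

*Parameters* Fix $1\le H\le\lceil\log_2m\rceil$, and now let $B=\lceil m^{1/H}\rceil$. The scales are $\Gamma_j=2^{-j}\cdot2mndU^3$ for $0\le j\le J$, where $J$ is the first index with $\Gamma_J<1/(8\Delta^4)$. Thus $J=O(n\log(mU))$. Put

$$\nu=\lceil Hd\,(11+10\ln(mHU))\rceil,\qquad T=(H+1)(J+\nu),$$

$$E=4(H+1)(d+1),\qquad\eta=\frac1{80dE}.$$

Let $r$ be the least positive integer with $3r(m+1)^{d+1}e^{-\eta r/2}\,T(1+TJ)\le1/m$. Finally, put

$$M=96\,dEr^2,\qquad\kappa=2TM .$$

The numbers $T,E,r,M,\kappa$ are all bounded by $(n\log(mU))^{O(1)}$.

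*Test points* Let $\hat F_t$ be the maximum of all functions (4) constructed in iterations $1,\dots,t$. Let $z_t$ minimize it over $\mathcal C$, and put $\ell_t=\hat F_t(z_t)$. For $1\le j\le J$, let

$$K_{t,j}=\{u\in\mathcal C:\hat F_t(u)\le\ell_t+\Gamma_j\}.$$

Choose $d$ points of $K_{t,j}$ such that every point of $K_{t,j}$ is a linear combination of them with coefficients in $[-2,2]$. Together with $z_t$, they form the set $P_{t,j}$ of *test points* of iteration $t$ and level $j$. For every vector $a$,

$$\max_{u\in K_{t,j}}|a\cdot u|\le2d\max_{u\in P_{t,j}}|a\cdot u|. \tag{7}$$

A test point is always recorded with its iteration and level. We write $\Gamma_u$ for the scale of its level.

*Guesses* A *guess* $f$ consists of a level, with scale $\Gamma_f$, a prediction $\sigma\in\{0,1\}^m$, and numbers $\lambda_i\ge0$ that estimate $|a_i\cdot u|$. For a guess $f$ and a test point $u$ of an earlier iteration, define

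$$c_i(f,u)=\begin{cases}0&\text{if $i$ was raised in the iteration of $u$,}\\[2pt] \min\{\lambda_i/\Gamma_f,\ (b_i\cdot u)_+/\Gamma_u\}&\text{otherwise.}\end{cases}$$

Here $b_i$ is determined by the prediction of $f$. Call $u$ *compatible* with $f$ if $\sum_ic_i(f,u)\le M$.

The sampling probability $\pi_i^f$ is the smallest power of two, with integer exponent, that is at least

$$\min\Big\{1,\ \ p_i+\kappa\max_{u\text{ compatible with }f}c_i(f,u)\Big\}. \tag{8}$$

An empty maximum is zero. Let $V(f,u)$ be the set (5) for this prediction and these probabilities, with $\gamma=\Gamma_f/(8r^2)$. The algorithm is given in Fig. 2.

> **procedure** GuessMargin
>
> Set $p_i=B^{-H}$ for all $i$. Create one guess of level $0$, with $\sigma_i=0$ and $\lambda_i=2ndU^3$.
>
> For $t=1,\dots,T$, grouped into *blocks* of $H+1$ consecutive iterations:
>
> 1. For every guess $f$, compute $\pi^f$ by (8), draw fresh samples, and construct the function (4).
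> 2. Compute $z_t$ and the sets $P_{t,1},\dots,P_{t,J}$.
> 3. For every guess $f$ and test point $u$ of this iteration with $\pi^f(V(f,u))\le M$, mark all members of $V(f,u)$. *Raise* each marked example once, by multiplying $p_i$ by $B$.
> 4. If $t$ ends a block, add a guess of each level $j=1,\dots,J$, as follows. For each $i$, let $\tau$ be the last iteration of the block in which $i$ was not raised. Let $u$ be the first point of $P_{\tau,j}$ that maximizes $|a_i\cdot u|$. Set $\lambda_i=|a_i\cdot u|$, and set $\sigma_i=1$ exactly when $a_i\cdot u>0$.
>
> Round the $w$-part of $z_T$ as in Lemma 2.2 and return it.

**Fig. 2** The main algorithm

A marked example has $p_i\le\pi_i^f<1$. So each example is raised at most $H$ times, and the iteration $\tau$ in Step 4 exists.

In the next three lemmas we assume that the conclusion of Lemma 3.1 holds for every function constructed. Then $\hat F_1\le\hat F_2\le\dots\le F$ and $\ell_t\le F^*$.

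The analysis follows one *reference guess*, initially the guess of level $0$. While the reference guess $f$ has level $j<J$, we call the points of $P_{t,j+1}$ *relevant*. We write $\Gamma=\Gamma_f$, and take $\epsilon_i$ and $\Lambda$ with respect to $f$. An iteration is *successful* if $\Lambda(u)\le\Gamma/4$ at all its relevant points.

After a block in which every iteration is successful, the guess of level $j+1$ created at the end of that block becomes the reference guess. The analysis stops when level $J$ is reached.

A reference guess is *sound* if

$$\sum_i\epsilon_i\lambda_i\le E\,\Gamma,\qquad\text{and}\qquad|a_i\cdot u|\le5d\,\lambda_i\ \text{ for all $i$ and all its relevant points $u$.} \tag{9}$$

**Lemma 4.1** *Suppose that the reference guess $f$ of iteration $t$ is sound, and let $u$ be a relevant point of that iteration. Then $\pi^f(V(f,u))\le M$, so all of $V(f,u)$ is raised. Moreover,*

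$$\sum_{i\text{ not raised at }t}e_i(u)\ \le\ 2\Lambda(u)+\tfrac32\Gamma\ \le\ 12\,dE\,\Gamma. \tag{10}$$

*If the iteration is successful, then $\ell_t\ge F^*-\Gamma/2$.*

*Proof* By (9), $\Lambda(u)\le\sum_i\epsilon_i|a_i\cdot u|\le5dE\Gamma$. The last two terms in Lemma 3.2 are therefore at most $\Gamma/8$ each. Writing $V=V(f,u)$, we get

$$\Phi(u)-F^*\ge\frac12\Big[\sum_{i\notin V}e_i(u)+\frac{\Gamma}{8r^2}\,\pi^f(V)\Big]-\Lambda(u)-\frac\Gamma4. \tag{11}$$

Since $u$ is relevant, $\Phi(u)\le\ell_t+\Gamma/2\le F^*+\Gamma/2$. Hence the bracket is at most $2\Lambda(u)+\frac32\Gamma\le12dE\Gamma$. This gives $\pi^f(V)\le M$, and then (10).

For the last claim, take $u=z_t$ in (11) and use $\ell_t\ge\Phi(z_t)$. □

**Lemma 4.2** *Every reference guess is sound. If level $J$ is reached, then $\ell_T\ge F^*-\Gamma_J$.*

*Proof* The initial guess is sound, since $|a_i\cdot u|\le2ndU^3$ on $\mathcal C$ and $\sum_i\lambda_i=\Gamma_0$.

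Suppose a sound guess of level $j$ and scale $\Gamma$ is replaced after a successful block. We use primes for the new guess, so $\Gamma'=\Gamma/2$.

Let $\tau$ and $u$ be chosen for example $i$ in Step 4. The definition of $\sigma'_i$ gives $\epsilon'_i\lambda'_i=e_i(u)$. The point $u$ is relevant, and $i$ was not raised at $\tau$. The block has at most $(H+1)(d+1)$ relevant points, and at each of them the sum in (10) is at most $2\Gamma$. Therefore

$$\sum_i\epsilon'_i\lambda'_i\le2(H+1)(d+1)\,\Gamma=E\,\Gamma' .$$

Now let $v$ be a relevant point of the new guess, in a later iteration $t$. Lemma 4.1 gives $\ell_\tau\ge F^*-\Gamma'$. Hence

$$\hat F_\tau(v)\le\hat F_t(v)\le F^*+\Gamma'/2\le\ell_\tau+2\Gamma' .$$

By convexity, $(v+z_\tau)/2\in K_{\tau,j+1}$. Since $z_\tau\in P_{\tau,j+1}$, inequality (7) yields $|a_i\cdot v|\le(4d+1)\lambda'_i\le5d\lambda'_i$. So the new guess is sound.

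The last claim follows from Lemma 4.1 for the block that reaches level $J$, because $\ell_t$ is nondecreasing. □

We come to the central estimate. It counts the unsuccessful iterations of all levels together.

**Lemma 4.3** *At most $\nu$ iterations are unsuccessful.*

*Proof* In each unsuccessful iteration $t$, choose a relevant point $u_t$ with $\Lambda_t:=\Lambda(u_t)>\Gamma/4$. Let $V_t$ be its set of violators for the reference guess. By Lemma 4.1, all of $V_t$ is raised. So in at most $Hd$ of these iterations, $V_t$ contains an example with fractional $s_i$.

Call the other unsuccessful iterations *regular*. For a regular $t$, let $L_t=\{i\in V_t:\epsilon_i=1\}$. Then $\Lambda_t=\sum_{i\in L_t}|a_i\cdot u_t|$.

Fix a regular $t$, with reference scale $\Gamma$. Let $I_t$ be the union of the sets $L_{t'}$ over all regular $t'\ge t$. Write

$$\sum_{i\in I_t}|a_i\cdot u_t|=A+A',$$

where $A$ comes from the examples raised at $t$, and $A'$ from the others. Clearly $A\ge\Lambda_t$. We show that

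$$A'\le9\Lambda_t. \tag{12}$$

Let $t'>t$ be regular, with reference guess $f'$. We use primes for the data of $f'$ at iteration $t'$.

*First, $u_t$ is compatible with $f'$.* Suppose that $i$ is not raised at $t$ and $b'_i\cdot u_t>0$. By (6), $e_i(u_t)=(1-\epsilon'_i)\,b'_i\cdot u_t$. The minimum of two numbers is at most any convex combination of them, so

$$c_i(f',u_t)\le\frac{\epsilon'_i\lambda'_i}{\Gamma'}+\frac{e_i(u_t)}{\Gamma/2}.$$

For all other $i$ we have $c_i(f',u_t)=0$. By (9) and (10), $\sum_ic_i(f',u_t)\le E+24dE\le M$.

*Next, we bound the contribution of an example $i\in L_{t'}$ that is not raised at $t$.* Since $\epsilon_i'=1$, identity (6) gives

$$|a_i\cdot u_t|=e_i(u_t)+(b'_i\cdot u_t)_+. \tag{13}$$

As $i$ is a violator at $t'$, we have $\pi'_i<1$. So (8) and compatibility give $\pi'_i\ge\kappa\,c_i(f',u_t)$. On the other hand, (5) and (9) give

$$\pi'_i\,\frac{\Gamma'}{8r^2}<b'_i\cdot u_{t'}\le5d\lambda'_i .$$

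Since $\kappa\ge40dr^2$, it follows that $c_i(f',u_t)<\lambda'_i/\Gamma'$. The minimum defining $c_i(f',u_t)$ is therefore attained by its second term, and

$$(b'_i\cdot u_t)_+=\frac\Gamma2\,c_i(f',u_t)\le\frac{\Gamma\,\pi'_i}{2\kappa}.$$

*Finally, we sum.* Assign each example counted in $A'$ to one set $L_{t'}$ containing it, and use (13). By (10), the first terms total at most $2\Lambda_t+\frac32\Gamma\le8\Lambda_t$. By Lemma 4.1, $\pi'(L_{t'})\le M$ for each $t'$. So the second terms total at most $TM\Gamma/(2\kappa)=\Gamma/4\le\Lambda_t$. This proves (12).

Now define $Q_t$, for every $t$, as follows. It contains one copy of $a_i$ for each iteration $\tau\ge t$ such that $i$ is raised at $\tau$ and $i\in L_{t'}$ for some regular $t'\ge\tau$. These multisets are nested, and $|Q_1|\le mH$. They depend on the whole execution, which is permitted because Lemma 2.3 is deterministic.

For a regular $t$, the multiset $Q_t$ consists of at most $H$ copies of $a_i$ for each $i\in I_t$. Every such $i$ that is raised at $t$ loses one copy. By (12),

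$$\frac{\|u_t\|_{Q_t\setminus Q_{t+1}}}{\|u_t\|_{Q_t}}\ge\frac A{H(A+A')}\ge\frac1{10H}.$$

By Lemma 2.3 there are at most $10Hd(1+\ln(mHU))$ regular iterations. Adding $Hd$ gives the bound. □

We can now state the main result.

**Theorem 4.4** *Let the attributes be integers bounded by $U$ in absolute value. Let $k$ be any positive integer not exceeding the size of either class, and let $1\le H\le\lceil\log_2m\rceil$. With probability at least $1-1/m$, the following holds.*

(a) *GuessMargin returns exactly $w^*$, after $T=O(H^2n\log(mU))$ iterations.*

(b) *Each iteration scans the data three times, and its subproblems involve at most $S=m^{1/H}(n\log(mU))^{O(1)}$ examples.*

(c) *The algorithm uses $S^{O(1)}$ bits of memory and time $m\,S^{O(1)}$.*

*The thresholds $\theta^*_\pm$ are obtained with $O(n\log(mU))$ further scans.*

*Proof* There are at most $1+TJ$ guesses and $TJ(d+1)$ test points. The total weight $\sum_ip_i$ is initially at most $1$. Each pair that passes the test in Step 3 adds at most $BM$ to it. In (8), each compatible point contributes at most $\kappa M$ to the sum over $i$. Hence, in every execution, $\sum_i\pi_i^f\le\Pi$ for a fixed number $\Pi$ with $r\le\Pi\le B\,(n\log(mU))^{O(1)}$.

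By Chernoff's bound, a sample has more than $2\Pi$ elements with probability at most $e^{-\Pi/3}\le e^{-\eta r/2}$. At most $T(1+TJ)$ functions are constructed, each with fresh randomness. By the choice of $r$, with probability at least $1-1/m$ all samples are small and the conclusion of Lemma 3.1 holds every time. We assume this from now on. The bound on $S$ follows.

There are $J+\nu$ blocks. By Lemma 4.3, at most $\nu$ of them contain an unsuccessful iteration, so level $J$ is reached. The function $\hat F_T$ is $\frac k2\|w\|^2$ plus a convex function, and $z_T$ minimizes it over $\mathcal C$, which contains $u^*$. If $w$ is the $w$-part of $z_T$, Lemma 4.2 gives

$$\tfrac k2\|w-w^*\|^2\le\hat F_T(u^*)-\ell_T\le F^*-\ell_T\le\Gamma_J<\frac1{8\Delta^4}.$$

By Lemma 2.2, the rounding returns $w^*$. The values $w^*\cdot x_i$ are bounded by $2nU^2$ and have a common denominator at most $\Delta$. So bisection, with one counting scan per step, finds the thresholds.

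It remains to describe the implementation. We store the functions (4), the test points, and the outcomes of all comparisons with $M$. When $a_i$ is read, its values $p_i,\sigma_i,\lambda_i,c_i,\pi_i^f$ for all guesses are recomputed by replaying this history. The three scans of an iteration do the following.

1. Compute the vectors $\sum_i\sigma_ia_i$ and the sums $\sum_ic_i(f,u)$.
2. Draw the samples.
3. After Step 2 of the algorithm, compute the sums $\pi^f(V(f,u))$.

The probabilities are powers of two, so the coefficients of (4) have $O(\log(mU))$ bits in every iteration. Thus $z_t$ is computed exactly in time $S^{O(1)}$ [12].

The set $K_{t,j}$ contains a copy of $\mathcal C$ shrunk towards $z_t$ by a factor $2^{-S^{O(1)}}$. Linear functions can therefore be maximized over it to high precision in polynomial time [9]. The test points are found by the exchange procedure of [2]. Start from $d$ independent points of that small cube. Replace one point whenever approximate maximization finds a replacement that multiplies the absolute determinant by at least $3/2$. This stops after polynomially many exchanges. No replacement then gains more than a factor $2$, and Cramer's rule gives coefficients in $[-2,2]$. □

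*Remarks on the Choice of $H$* With $H=\lceil\log_2m\rceil$ we obtain $O(n\log(mU)\log^2m)$ iterations. The memory is then $(n\log(mU))^{O(1)}$ and the time is $m\,(n\log(mU))^{O(1)}$. With a sufficiently large constant $H$ we obtain $O(n\log(mU))$ iterations and memory $m^{\varepsilon}(n\log(mU))^{O(1)}$, for any fixed $\varepsilon>0$. None of these bounds depends on $k$.

## 5 Application to Support Vector Regression

Bi and Bennett [5] formulate regression with tube width $\varepsilon$ as the separation of two shifted copies of the data (see also Sect. 5 of [3]). Given responses $y_i$, the points $(x_i,y_i+\varepsilon)$ are labeled positive and the points $(x_i,y_i-\varepsilon)$ negative. The soft tube problem is precisely (P) for these $2m$ points in dimension $n+1$. One scan of the data produces both copies, so Theorem 4.4 applies directly.

**Theorem 5.1** *Let the attributes, the responses and $\varepsilon$ be integers bounded by $U$ in absolute value. For every integer $1\le k\le m$, the soft tube problem with parameter $1/k$ can be solved exactly, with probability at least $1-1/m$, using $O(n\log(mU)\log^2m)$ scans and $(n\log(mU))^{O(1)}$ bits of memory.*

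## 6 Necessity of the Dependence on $n$

For completeness, we check by a routine reduction from pointer chasing that the factor $n$ cannot be removed, even for small attribute values.

In pointer chasing, two players hold maps $f_A$ and $f_B$ from $\{\pm1\}^h$ to itself. Let $f_j$ be $f_A$ for odd $j$ and $f_B$ for even $j$. Starting from a fixed $q_0$, put $q_j=f_j(q_{j-1})$. Nisan and Wigderson [17] proved that a randomized protocol computing $q_R$ with fewer than $R$ messages and error at most $1/3$ communicates $\Omega(2^h/R^2-Rh)$ bits.

**Theorem 6.1** *Let $R\ge2$, $2^h\ge R^8$ and $n=(R+1)(h+1)$. There is a family of instances with $m=\Theta(R2^h)$ and $U=O(\log^3m)$ on which every algorithm that finds $w^*$ with probability $2/3$ needs either $\Omega(\sqrt m)$ bits of memory or more than $R/2=\Omega(n/\log m)$ scans.*

*Proof* Use variables $v=(t_j,v_j)_{j=0}^R$, with $t_j\in\mathbb R$ and $v_j\in\mathbb R^h$. Consider the constraints

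$$2h\,t_j=t_{j-1},\qquad|v_{j,l}|\le t_j,\qquad ht_0\le q_0\cdot v_0,$$

$$2\big(ht_j-f_j(q)\cdot v_j\big)\le ht_{j-1}-q\cdot v_{j-1}\quad\text{for all }q\in\{\pm1\}^h,$$

for all indices for which they are defined. The point $v^*$ with $t_j=(2h)^{-j}$ and $v_j=t_jq_j$ satisfies them.

Write them as inequalities $c\cdot v\ge0$. For each one create the positive example $e+Gc$, where $e$ is the unit vector of the coordinate $t_0$ and $G=2(h+1)^2$. Add one negative example at the origin, and let $k=1$.

Suppose that $v\cdot x\ge1$ for all positive examples $x$. The two inequalities of any equation give $t_0=1+\rho$ with $\rho\ge0$. Put $\alpha=\rho/G$ and $\tilde v=v-(1+\rho)v^*$. Every constraint that is tight at $v^*$ satisfies $c\cdot\tilde v\ge-\alpha$.

Since $\tilde t_0=0$, induction gives $|\tilde t_j|\le\alpha$. The numbers $\zeta_{j,l}=\tilde t_j-q_{j,l}\tilde v_{j,l}$ are at least $-\alpha$. Their sums $Y_j=\sum_l\zeta_{j,l}$ satisfy $Y_0\le\alpha$ and $2Y_j\le Y_{j-1}+\alpha$, so $Y_j\le\alpha$. Thus $|\zeta_{j,l}|\le h\alpha$ and $\|\tilde v\|_\infty\le(h+1)\alpha$. As $\|v^*\|_1\le2(h+1)$ and $\|v^*\|\ge1$,

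$$v\cdot v^*\ge(1+\rho)\|v^*\|^2-\rho\ge\|v^*\|^2 .$$

So $v^*$ is the shortest such vector. For $k=1$, problem (P) minimizes $\frac12\|w\|^2-\min_xw\cdot x$, where $x$ ranges over the positive examples. Hence $w^*=v^*/\|v^*\|^2$, and the signs of its last $h$ coordinates are $q_R$.

Each example depends on at most one player's map. List the first player's examples before the second's. An algorithm with at most $R/2$ scans then gives a protocol with fewer than $R$ messages, each a memory state. Its memory must be $\Omega(2^h/R^3-h)=\Omega(\sqrt m)$. □

For attribute values of polylogarithmic bit length, Theorems 4.4 and 6.1 thus determine the worst-case number of scans up to polylogarithmic factors. We leave open the best power of the logarithm, and whether the main algorithm can be made error-free with the same bounds.
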